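# How Many Closure Coordinates Does a Custom Thermodynamics Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned thermodynamic models supplement a macroscopic variable with closure coordinates, chosen so that the combined variables evolve autonomously. The number of these coordinates is usually found by trial and error. Here we determine the minimal number for non-degenerate diffusions on compact state spaces, and find that it is set by the regularity of the coordinates. Three continuous closure coordinates close every observable of every such system exactly. If the coordinates must be Hölder continuous with exponent α ∈ (0,1), then max{4, ⌈2/(1−α)⌉} suffice. For the extension of a sufficiently long bead–rod polymer, each of these numbers is optimal. In particular, all polymer models with two closure coordinates, the number used so far, share a positive lower bound on their forecast error. With three, smooth equations of generalized Onsager form attain any prescribed accuracy on any finite time interval.

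---

A macroscopic variable rarely determines its own future. The usual remedy is to add further variables until the description closes. Chen et al. [1] automated this step with the Stochastic OnsagerNet, which learns the added coordinates together with their dynamics. For a polymer of 300 beads in an elongational flow, they found that the extension and two closure coordinates predict stretching well. They also argued, using index theory and an assumed phase portrait, that one closure coordinate is too few. Later studies of this polymer use two as well [2,3].

In this paper, we ask how many closure coordinates the polymer needs in principle. One might expect the number to grow with the demanded accuracy until it is comparable to the number of beads. We prove that for continuous coordinates it stops at three, and that three suffice for every non-degenerate diffusion on a compact state space. We also find the exact cost of requiring Hölder regularity.

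Several lines of work bear on this question. Classical criteria decide whether a given function of a Markov process is Markov [4]. Theories of effective dynamics bound or minimize the error of a reduction of given dimension [5,6], and special coordinates reproduce selected statistics exactly [7]. Kvalheim and Sontag [8] showed that a continuous autoencoder cannot be uniformly accurate below the dimension of the state manifold. Their positive results use a latent space of that full dimension. Almost surely injective projections [9] likewise use a number of coordinates that grows with the dimension of the data. The importance of encoder regularity for lossless compression was stressed in [10].

We go beyond these results in two respects. First, our closures reproduce entire path laws with a number of coordinates independent of the system size, without scale separation or small noise. Second, we prove matching lower bounds for the polymer, valid for every form of reduced dynamics. The continuous construction is modelled on the Menger–Nöbeling embedding theorem [11]. To our knowledge, its use for closure, the sharp Hölder law and the lower bounds are new.

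## Results

Let $X(t)$ be the microscopic state and $Z^*=h(X)$ the variable of interest. An encoder $\hat\phi$ supplies $k$ closure coordinates, giving the reduced state $Z=\phi(X)=(h(X),\hat\phi(X))$. The model of [1] is

$$
dZ=-[M(Z)+W(Z)]\nabla V(Z)\,dt+\sigma(Z)\,dB, \tag{1}
$$

where $M$ is symmetric positive semi-definite and $W$ is antisymmetric.

We call a closure *exact* if, at every bounded stopping time, the present value of $Z$ predicts the future of $Z$ as well as the whole microscopic history does. This holds whenever $Z$ solves a well-posed equation (1) driven by the microscopic noise. Stopping times matter in applications: the control protocol of [1] acts when $Z$ first enters a chosen region.

**The number of closure coordinates.** Write $C^0$ for continuous maps and $C^\alpha$ for α-Hölder maps, so that α = 1 means Lipschitz. Define

$$
k(\alpha)=
\begin{cases}
3, & \alpha=0,\\
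\max\{4,\lceil 2/(1-\alpha)\rceil\}, & 0<\alpha<1,\\
\infty, & \alpha=1.
\end{cases} \tag{2}
$$

For every α < 1 there is an exact $C^\alpha$ closure with $k(\alpha)$ coordinates (Theorem 1). The same encoder serves every observable and every bounded force field.

The reason is that a diffusion never visits a given smooth set of codimension two. After enough such sets are removed, the state space resembles a graph, and every graph fits in three dimensions. A Hölder coordinate can confine its variation to a set of codimension $1-\alpha$. Thus $k$ coordinates vary simultaneously only in codimension $k(1-\alpha)$, which reaches two when $k\ge 2/(1-\alpha)$.

**Polymer stretching.** The numbers (2) are optimal whenever the observable has a critical point with enough distinct Hessian eigenvalues (Theorem 2). For the polymer extension, the straight chain is such a point, and the eigenvalues are given by the Rouse spectrum. For 300 beads, at any flow strength, we obtain the following values.

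| Regularity of the encoder | Minimal number of closure coordinates |
|---|---|
| continuous | 3 |
| Hölder, 0 < α ≤ 1/2 | 4 |
| Hölder, 1/2 < α ≤ 148/149 | ⌈2/(1−α)⌉ |
| Lipschitz or smooth | at least 298 |

**Approximate closure.** The threshold between two and three persists for approximate models. With two closure coordinates, the polymer forecast error has a positive lower bound that is independent of the encoder and of the reduced dynamics (Theorem 2). With three, a smooth encoder and a smooth equation (1) make the error as small as desired (Theorem 3).

## Discussion

A small latent dimension is not in itself evidence that a system has few relevant degrees of freedom. Our exact encoders retain the entire microscopic state along almost every trajectory. A dimension found by training therefore acquires physical meaning only together with a restriction on the encoder, and Eq. (2) quantifies this dependence.

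The results have limitations. They concern existence, and we do not claim that training finds these encoders or that the encoders are interpretable. We do not estimate the error floor for two coordinates. It may be very small, so it does not conflict with the good empirical accuracy in [1]. Theorem 3 concerns finite time intervals and uses state-dependent noise, which Eq. (1) permits but the fitted polymer model in [1] does not use. Degenerate noise and non-compact state spaces are not treated.

## Methods

### Theoretical results

**Assumption 1.** The state space $\mathcal X$ is a compact connected smooth Riemannian manifold without boundary, of dimension $D\ge3$. The process $X$ has generator $\frac12\Delta+b\cdot\nabla$, where $b$ is bounded and Borel. The observable $h:\mathcal X\to\mathbb R^m$ is continuous.

Any smooth positive definite diffusion matrix can be absorbed into the metric. Write $\mathbb P_x$ for the law started at $x$, and $\mathbb E$ for expectation when $X(0)$ has the normalized volume distribution. For a Borel set $S$, put

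$$
\tau_S=\inf\{t\ge0:X(t)\in S\},\qquad \kappa(S)=\mathbb E\,e^{-\tau_S}.
$$

Thus $\kappa(S)$ is the probability of visiting $S$ before an independent exponential time, and κ is countably subadditive. We call $S$ *polar* if $\kappa(S)=0$. By path continuity and subadditivity, a σ-compact polar set has open neighbourhoods with arbitrarily small κ.

A *reduced model* consists of a continuous encoder $\hat\phi:\mathcal X\to\mathbb R^k$ and a Borel kernel $Q$ assigning a law on continuous $\mathbb R^{m+k}$-valued paths to each point of $\mathbb R^{m+k}$. Let $\nu_x$ be the law of $\phi(X)$ under $\mathbb P_x$. The closure is *exact* if, for some $Q$,

$$
\nu_x=Q(\phi(x))\quad\text{for all $x$ outside a polar set.} \tag{3}
$$

This agrees with the description in Results. The conditional law of the reduced future at a stopping time τ is $\nu_{X(\tau)}$, so (3) gives the required prediction. Conversely, if the exceptional set is not polar, prediction fails on first entrance to a non-polar compact subset of it, which exists by (F1) below.

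For approximate closure, fix $T>0$ and let ρ be the bounded-Lipschitz distance between laws of paths on $[0,T]$, with the uniform norm. A star denotes the marginal law of the first $m$ components on $[0,T]$. The *forecast error* at $x$ is

$$
e(x)=\rho\big(\nu_x^*,Q(\phi(x))^*\big).
$$

A model is *ε-accurate* if $\kappa\{e>\varepsilon\}\le\varepsilon$. This means that, with probability at least $1-\varepsilon$, every forecast issued before the exponential time has error at most ε.

We use the following standard facts. Here $\mathcal H^s$, $\mathcal H^s_\infty$ and $\dim_H$ denote Hausdorff measure, content and dimension, and $\dim$ denotes topological dimension.

- **(F1)** The process $X$ is strong Markov, and $x\mapsto\mathbb P_x$ is weakly continuous [12]. For Borel $S$, the value $\kappa(S)$ is the supremum of κ over compact subsets of $S$ [13, §I.10].
- **(F2)** Borel sets of σ-finite $\mathcal H^{D-2}$ measure are polar. For $s>D-2$ there is $c_s>0$ with $\kappa(S)\ge c_s\mathcal H^s_\infty(S)^2$. In particular, polar sets have Hausdorff dimension at most $D-2$. For $b=0$, κ is comparable to the capacity with kernel $\mathrm{dist}^{2-D}$, and these are the classical comparisons with Hausdorff measure [14, Ch. 8]. Girsanov's theorem and Cauchy–Schwarz extend them to bounded $b$, and show that polar sets do not depend on $b$.
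- **(F3)** If $g:E\to\mathbb R^j$ is α-Hölder and $s\ge0$, then $\int^*\mathcal H^s(g^{-1}(v))\,dv\le C\,\mathcal H^{s+j\alpha}(E)$. This is Eilenberg's inequality [14, Thm. 7.7]. Its covering proof uses only that a set of diameter δ has an image of volume $O(\delta^{j\alpha})$.
- **(F4)** A compact set $E\subset\mathbb R^D$ satisfies $\dim E\le\dim_HE$. If $\dim E=n\ge1$, then $E$ contains a *Cantor manifold* of dimension $n$: a compact connected set that no closed subset of dimension at most $n-2$ separates [11, Chs. VI–VII].
- **(F5)** Every continuous map from the complete graph $K_5$ to $\mathbb R^2$ identifies two points on disjoint edges (van Kampen–Flores [15]). Every embedding of $K_6$ in $\mathbb R^3$ contains two disjoint triangles with odd linking number (Conway–Gordon–Sachs [16]). The latter statement passes to topological embeddings by polygonal approximation.

We first construct exact closures.

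**Theorem 1.** *Let Assumption 1 hold and let $0\le\alpha<1$. There are a map $\hat\phi\in C^\alpha(\mathcal X,\mathbb R^{k(\alpha)})$ and increasing compact sets $\Omega_n$, with $\kappa(\mathcal X\setminus\Omega_n)\to0$, such that $\hat\phi$ is injective on $\bigcup_n\Omega_n$. This map is an exact closure for every $h$ and every bounded $b$.*

*Proof.* **Step 1: reduction to separating two sets.** Choose pairs $(A_n,A_n')$ of disjoint compact sets such that, whenever $x\ne y$, we have $x\in A_n$ and $y\in A_n'$ for infinitely many $n$. Start with $f^0=0$. In Steps 2 and 3 we construct $f^n$, arbitrarily close to $f^{n-1}$ in $C^\alpha$, and an open set $U_n$ such that

$$
\kappa(U_n)<2^{-n},\qquad f^n(A_n\setminus U_n)\cap f^n(A_n'\setminus U_n)=\emptyset. \tag{4}
$$

The two images are compact, so their distance is at least some $\delta_n>0$. We require

$$
\|f^n-f^{n-1}\|_{C^\alpha}\le 2^{-n-2}\min\{1,\delta_1,\dots,\delta_{n-1}\}.
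$$

Then $f^n$ converges in $C^\alpha$ to a map $\hat\phi$ that retains every separation in (4).

Set $\Omega_n=\mathcal X\setminus\bigcup_{j\ge n}U_j$. Two distinct points of $\Omega_n$ are separated at some stage $j\ge n$, which proves injectivity. The inverse of φ on $\bigcup_n\Omega_n$ is continuous on each $\phi(\Omega_n)$, and hence is Borel. Thus $Q(\phi(x))=\nu_x$ defines a kernel, which we extend by a fixed law. The complement of $\bigcup_n\Omega_n$ is polar, so (3) holds.

**Step 2: the case α = 0, k = 3.** Approximate $f^{n-1}$ uniformly by a smooth map $g$, and fix a small $\delta>0$. By Sard's theorem, after adding a small constant vector to $g$, every point of $\frac\delta2\mathbb Z^2$ is a regular value of each pair $(g_i,g_j)$, $i\ne j$. The set where at least two components of $g$ lie in $\frac\delta2\mathbb Z$ is then a finite union of compact submanifolds of codimension two. It is polar, so it has an open neighbourhood $U_n$ with $\kappa(U_n)<2^{-n}$.

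By compactness there is $\gamma\in(0,\delta/2)$ such that, at each point outside $U_n$, at most one component of $g$ is within γ of $\frac\delta2\mathbb Z$. Let $\theta:\mathbb R\to\mathbb R$ round to the nearest point of $\delta\mathbb Z$, except within γ of the midpoints, where it interpolates linearly. Take a continuous $\chi:\mathcal X\to[0,1]$ equal to 1 on $A_n$ and 0 on $A_n'$, and put

$$
f_i^n=g_i+\chi\,(\theta(g_i)-g_i).
$$

Each component changes by at most δ. On $A_n\setminus U_n$, at least two components of $f^n$ lie in $\delta\mathbb Z$. On $A_n'\setminus U_n$, at most one does. This proves (4).

**Step 3: the case α > 0.** Here $k=k(\alpha)\ge4$, and we may increase α to $1-2/k$. Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set with two pieces of ratio $2^{-1/\alpha}$. Its δ-neighbourhood has length $O(\delta^{2/k})$. Its Cantor function $c:\mathbb R\to[0,1]$ is α-Hölder and is locally constant outside $\mathcal C$.

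Choose Lipschitz functions $g_n$ with $g_n\ge1$ on $A_n$ and $g_n\le-1$ on $A_n'$. For independent uniform variables $t_{i,n}\in[0,1]$, $1\le i\le k$, define

$$
\chi_{i,n}=c(g_n+t_{i,n}),\qquad F_{i,n}=\{g_n+t_{i,n}\in\mathcal C\}.
$$

Then $\chi_{i,n}$ equals 1 on $A_n$, equals 0 on $A_n'$, and is locally constant outside the closed set $F_{i,n}$.

Fix a non-empty $I\subset[k]=\{1,\dots,k\}$ and indices $(n_i)_{i\in I}$. A ball of radius δ meets $\bigcap_{i\in I}F_{i,n_i}$ with probability $O(\delta^{2|I|/k})$. Cover $\mathcal X$ by $O(\delta^{-D})$ such balls and let δ tend to zero. Fatou's lemma gives, almost surely,

$$
\mathcal H^{D-2|I|/k}\Big(\bigcap_{i\in I}F_{i,n_i}\Big)<\infty. \tag{5}
$$

Fix the $t_{i,n}$ so that these countably many statements all hold.

We take $f_i^n=f_i^{n-1}+v_i\chi_{i,n}$, where the small vector $v\in\mathbb R^k$ is chosen at stage $n$ as follows. Write

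$$
f=f^{n-1},\qquad E_i=\bigcup_{l<n}F_{i,l},\qquad E_I=\bigcap_{i\in I}E_i.
$$

The function $f_i$ is locally constant outside $E_i$, so $\Lambda_i=f_i(\mathcal X\setminus E_i)$ is countable. Let Π be the union of the following σ-compact sets, over all $i\ne j$:

$$
\begin{aligned}
&\text{(i)}\quad E_{[k]},\\
&\text{(ii)}\quad E_{\{i,j\}}\cap\{f_i\in\Lambda_i+v_i,\ f_j\in\Lambda_j+v_j\},\\
&\text{(iii)}\quad E_{[k]\setminus\{i\}}\cap\{f_j\in\Lambda_j-v_j\}.
\end{aligned}
$$

By (5), the three sets $E_I$ appearing here have finite Hausdorff measure in the respective dimensions

$$
D-2,\qquad D-2+2\alpha,\qquad D-2+2/k.
$$

Since $k\ge4$, we have $2/k\le\alpha$. By (F3), for almost every $v$ the sets (ii) and (iii) therefore have σ-finite $\mathcal H^{D-2}$ measure, and Π is polar. Choose such a $v$, as small as required, with $v_i\notin\Lambda_i-\Lambda_i$ for all $i$. Choose an open $U_n\supset\Pi$ with $\kappa(U_n)<2^{-n}$.

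If (4) fails, there are $x,y\notin\Pi$ with $f(x)+v=f(y)$. Put

$$
I=\{i:x\notin E_i\},\qquad J=\{j:y\notin E_j\}.
$$

Both sets are non-empty by (i). They are disjoint because $v_i\notin\Lambda_i-\Lambda_i$. Hence each $i\in I$ satisfies $y\in E_i$ and $f_i(y)\in\Lambda_i+v_i$. Since $y$ avoids (ii), the set $I$ has a single element $i$. For $j\in J$ we now have $x\in E_{[k]\setminus\{i\}}$ and $f_j(x)\in\Lambda_j-v_j$. Thus $x$ lies in (iii), a contradiction. ∎

Next, we show that these numbers cannot be lowered. Some condition on the observable is necessary, since a constant needs no closure.

**Assumption 2.** The observable $h$ is scalar and is smooth near a critical point at which its Riemannian Hessian has at least $r\ge6$ distinct non-zero eigenvalues.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) There is $\varepsilon_*>0$ such that no reduced model with $k\le2$ is $\varepsilon_*$-accurate.*

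*(b) For $0\le\alpha\le1$, every exact $C^\alpha$ closure has $k\ge\min\{k(\alpha),r-1\}$.*

*Proof.* **Step 1: forecasts determine r coordinates.** Near the critical point, define $h_0=h$ and $h_{j+1}=\langle\nabla h,\nabla h_j\rangle$. Take normal coordinates ξ that diagonalize the Hessian, with $a_1,\dots,a_r$ distinct non-zero eigenvalues. Induction on $j$ gives

$$
\partial_i h_j=a_i(2a_i)^j\xi_i+O(|\xi|^2).
$$

At $\xi=(t,\dots,t)$, with $t\ne0$ small, the Vandermonde determinant shows that $dh_0,\dots,dh_{r-1}$ are independent. Near this point, complete $h_0,\dots,h_{r-1}$ to a bi-Lipschitz chart onto a ball $O\subset\mathbb R^D$. We work in this chart, taking it small enough that each $h_j$ extends smoothly to $\mathcal X$.

For smooth $u,v$, the dyadic sums of products of increments of $u(X)$ and $v(X)$ converge almost surely, on each dyadic interval, to the integral of $\langle\nabla u,\nabla v\rangle(X)$. The integrand is continuous. Its value at a dyadic time is therefore recovered from the values of $u(X)$ and $v(X)$ at dyadic times immediately afterwards.

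Apply this successively to $u=h$ and $v=h_j$, before $X$ leaves $O$. We obtain Borel functionals $H_j$ on $C([0,T])$, independent of $x$, such that

$$
H_j(h(X))=h_j(x)\qquad \mathbb P_x\text{-almost surely, for every }x\in O.
$$

Call a *slice* the intersection of $O$ with an $(r-1)$-plane on which only $h_1,\dots,h_{r-1}$ vary. On each slice, $h$ is constant and $x\mapsto\nu_x^*$ is injective.

**Step 2: two coordinates.** Embed $K_5$ with straight edges in a slice, and call its image $G$. Let $a$ range over a small closed ball in $\mathbb R^D$, so that each translate $G+a$ lies in a slice. By Step 1, (F1) and compactness, there is $\varepsilon_1>0$ such that

$$
\rho(\nu_x^*,\nu_y^*)>2\varepsilon_1
$$

whenever $x,y$ lie on disjoint edges of the same translate.

For any model with $k\le2$, (F5) gives such a pair with $\phi(x)=\phi(y)$ on every translate. The triangle inequality shows that $S=\{e>\varepsilon_1\}$ meets every translate. A set of diameter δ meets $G+a$ only for a set of parameters $a$ of volume $O(\delta^{D-1})$. Hence $\mathcal H_\infty^{D-1}(S)\ge c>0$, and (F2) gives $\kappa(S)\ge c'>0$, with constants independent of the model.

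Any positive $\varepsilon_*<\min\{\varepsilon_1,c'\}$ proves (a). An exact closure is ε-accurate for every ε, so (b) also follows for α = 0.

For the remaining steps, let $f=\hat\phi$ be an exact $C^\alpha$ closure with α > 0 and exceptional polar set Π. By Step 1, $f$ is injective on each slice minus Π. We apply (F3) to linear projections of Π, using $\dim_H\Pi\le D-2$. This shows that almost every translate of a line misses Π, and that almost every translate $L$ of a $j$-plane, $j\ge2$, satisfies

$$
\dim_H(\Pi\cap L)\le j-2. \tag{6}
$$

**Step 3: three Hölder coordinates.** Suppose $k=3$. Take a 5-simplex in a slice. Translate it so that its edges miss Π and its triangular faces meet Π in sets of Hausdorff dimension zero. Then $f$ embeds its edge graph $K_6$. By (F5), it has disjoint triangular faces $\Sigma_1,\Sigma_2$ such that $f(\partial\Sigma_1)$ and $f(\partial\Sigma_2)$ have odd linking number.

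Injectivity outside Π gives

$$
Y:=f(\Sigma_1)\cap f(\Sigma_2)\subset f\big(\Pi\cap(\Sigma_1\cup\Sigma_2)\big).
$$

Hölder maps preserve Hausdorff dimension zero, so the compact set $Y$ is totally disconnected. Its closed subsets $Y\cap f(\partial\Sigma_1)$ and $Y\cap f(\partial\Sigma_2)$ are disjoint. Hence some relatively open and closed $Y'\subset Y$ contains the first and misses the second.

Consider $F(x,y)=f(x)-f(y)$ on $\Sigma_1\times\Sigma_2$. The zeros with $f(x)\in Y'$ form an open and closed part of the zero set. They therefore have a relatively open neighbourhood $U$ with three properties:

- $U$ contains every zero on $\partial\Sigma_1\times\Sigma_2$;
- the closure of $U$ misses $\Sigma_1\times\partial\Sigma_2$;
- the relative frontier of $U$ contains no zero.

These properties persist for a close smooth approximation of $F$. Choose one that has 0 as a regular value on every face of $\Sigma_1\times\Sigma_2$, including the interior. Its zeros in $U$ form a compact one-manifold whose boundary consists exactly of its zeros on $\partial\Sigma_1\times\Sigma_2$. The number of these zeros is thus even.

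Modulo two, this number is the degree of $F/|F|:\partial\Sigma_1\times\partial\Sigma_2\to S^2$, which is the linking number. This contradiction shows that $k\ge4$.

**Step 4: the Hölder exponent.** We claim the following. If $E\subset\mathbb R^D$ is compact, $\dim E\ge n>k$, and $g:E\to\mathbb R^k$ is α-Hölder and injective outside Π, then

$$
\dim_H(E\cap\Pi)\ge n-k(1-\alpha). \tag{7}
$$

We use induction on $k$. For $k=0$, the set $E\setminus\Pi$ has at most one point, and (7) follows from (F4).

For $k\ge1$, replace $E$ by a Cantor manifold of the same dimension. If $g_k$ is constant on it, discard $g_k$ and apply the induction hypothesis. Otherwise, for every $v$ in an open interval, the level set $g_k^{-1}(v)$ separates $E$ and so has dimension at least $n-1$. On this level set, the other $k-1$ components are jointly injective outside Π. By induction,

$$
\dim_H\big(g_k^{-1}(v)\cap\Pi\big)\ge n-1-(k-1)(1-\alpha).
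$$

By (F3), $\dim_H(E\cap\Pi)$ is at least this bound plus α, which proves (7).

Finally, suppose $k<r-1$. Apply (7), with $n=r-1$, to a closed ball in a slice satisfying (6). We obtain $k(1-\alpha)\ge2$. Together with Step 3, this proves (b). ∎

### Model construction

We now approximate the three-coordinate closure by smooth equations of the form (1). The construction uses noise to select one of finitely many disjoint channels. Thin channels were used for a related density theorem for diffusion functionals in [17]. The final step adapts the observation that a vector field with a strict Lyapunov function is a gradient field in a suitable metric [18].

**Theorem 3.** *Let Assumption 1 hold, let $\hat\phi:\mathcal X\to\mathbb R^3$ be given by Theorem 1, and let $\varepsilon,T>0$. There are a compact set Ω with $\kappa(\mathcal X\setminus\Omega)<\varepsilon$ and smooth $M,V,\sigma$ on $\mathbb R^{m+3}$ with the following properties.*

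*(a) The matrix $M$ is uniformly positive definite. Outside a compact set, $M$ and σ are constant and $V(z)=|z|^2$.*

*(b) If $Q(z)$ is the law of the solution of (1) from $z$, with $W=0$, then $\sup_{x\in\Omega}\rho(\nu_x,Q(\phi(x)))<\varepsilon$.*

*The same holds after replacing $\hat\phi$ by any sufficiently close continuous approximation, in particular by a smooth one. The resulting model is ε-accurate.*

*Proof.* Put $d=m+3$ and let $\eta>0$ be small. Constants in $O(\eta)$ depend only on $d$.

**Step 1: finitely many paths.** Take $\Omega'=\Omega_n$ from Theorem 1 with $\kappa(\mathcal X\setminus\Omega')\le\eta^2e^{-T}$, and set

$$
\Omega=\{x:\mathbb P_x(X([0,T])\subset\Omega')\ge1-\eta\}.
$$

This is a compact subset of $\Omega'$, by weak continuity. The strong Markov property at entrance times of compact subsets of $\mathcal X\setminus\Omega$ gives $\eta e^{-T}\kappa(\mathcal X\setminus\Omega)\le\kappa(\mathcal X\setminus\Omega')$. Hence $\kappa(\mathcal X\setminus\Omega)\le\eta$.

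Write $z=(z_1,w)\in\mathbb R\times\mathbb R^{d-1}$ and $\phi=(\phi_1,\omega)$. The map ω includes $\hat\phi$, so it is a homeomorphism from $\Omega'$ onto its image. There is therefore a smooth compactly supported $g$ with $|\phi_1-g\circ\omega|<\eta$ on $\Omega'$. We use the coordinates $(s,w)$, where $s=z_1-g(w)$. Then $\phi(\Omega')\subset\{|s|<\eta\}$.

Choose $\delta\in(0,\eta)$ such that $\delta\|\nabla g\|_\infty<\eta$ and

$$
x,x'\in\Omega,\quad|\omega(x)-\omega(x')|\le3\delta\quad\Longrightarrow\quad\rho(\nu_x,\nu_{x'})<\eta. \tag{8}
$$

For $x\in\Omega$, condition on staying in $\Omega'$ and take an empirical approximation. This shows that $\nu_x$ is within $O(\eta)$ of the uniform law on a list of $J$ paths in $\phi(\Omega')$, each starting within δ of $\phi(x)$. The same list serves a neighbourhood of $x$. By compactness, and by repeating paths, one value of $J$ serves all $x\in\Omega$.

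**Step 2: selecting a path.** On $H=\{s\le3\eta\}$, consider

$$
ds=dt,\qquad dw_i=a(s)\,dB_i-L\beta(s)\sin(2\pi w_i/\ell)\,dt. \tag{9}
$$

Here $a$ and β are non-negative, non-zero smooth bumps supported in $(\eta,2\eta)$ and $(2\eta,3\eta)$, respectively. Take $a$ so small that $a^2|\Delta g|\le1$ and that, with probability at least $1-\eta$, the noise never displaces $w$ by δ. For a solution starting at $\phi(x)$, the value of $w$ at $s=2\eta$ is Gaussian, with mean $\omega(x)$ and a fixed non-degenerate covariance.

Tile $\mathbb R^{d-1}$ by cubes of side ℓ centred on $\ell\mathbb Z^{d-1}$, and group them into blocks of $J$ consecutive cubes. Take ℓ so small that the blocks have diameter less than δ, and that averaging the Gaussian density over blocks changes it by less than η in $L^1$, uniformly in $x$.

For each of the finitely many blocks within δ of $\omega(\Omega)$, choose $x'\in\Omega$ with $\omega(x')$ within δ of that block. Assign the $J$ paths of $x'$ to its $J$ cubes, and write $\gamma_q$ for the path assigned to the cube $q$. By (8), the path of the cube occupied at $s=2\eta$ has law within $O(\eta)$ of $\nu_x$. Cubes with no assigned path have total probability at most η.

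The sine term keeps $w$ in its cube. As $L\to\infty$, the value of $w$ at $s=3\eta$ tends in probability to the centre $w_q$. This convergence is uniform in $x$ because the Gaussian densities are uniformly bounded.

**Step 3: following the path.** Let $p_q$ be the point with $(s,w)=(3\eta,w_q)$. The shifted path $\gamma_q+5\eta e_1$ lies in $\{s>4\eta\}$. Join $p_q$ to its initial point by a segment in the $(s,w)$ coordinates. The $w$-displacement is at most $3\delta$, so this connection has diameter $O(\eta)$ in the original coordinates.

Traverse the connection quickly, follow the shifted path, and perturb into general position. Since $d\ge3$, we obtain pairwise disjoint smooth embedded arcs $\Gamma_q:[0,T]\to\mathbb R^d$ with

$$
\Gamma_q(t)=p_q+te_1\ \text{ for small }t,\qquad \Gamma_q(t)\notin H\ \text{ for }t>0,\qquad \|\Gamma_q-\gamma_q\|_\infty=O(\eta).
$$

Let $f$ and $\sigma_0$ be the drift and noise coefficient of (9) in the coordinates $z$. Near $\partial H$ we have $f=e_1$ and $\sigma_0=0$. On $H$, Itô's formula gives

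$$
f\cdot\nabla s=1+\tfrac12a^2\Delta g\ge\tfrac12 .
$$

Extend $\sigma_0$ by zero. Extend $f$ smoothly so that $f(\Gamma_q(t))=\dot\Gamma_q(t)$, and extend $s|_H$ to a smooth function $u$ with $u(\Gamma_q(t))=3\eta+t$. Then $f\cdot\nabla u>0$ on an open set $O$ containing $H$ and all the arcs.

Now take $L$ large. By continuous dependence on initial data, the following holds with probability $1-O(\eta)$, uniformly in $x\in\Omega$. The solution from $\phi(x)$ stays within $O(\eta)$ of its starting point until a deterministic time $t_x\le4\eta$. It then follows the selected arc to within η. Up to time $T$, it remains in a fixed compact set $R\subset O$.

Delaying a path by $t_x$ is a 1-Lipschitz operation on path space. Since the family $\{\nu_x\}_{x\in\mathcal X}$ is tight, this delay changes $\nu_x$ by $o(1)$ as $\eta\to0$, uniformly in $x$. Thus any well-posed equation with coefficients $f,\sigma_0$ near $R$ has a solution law within $o(1)$ of $\nu_x$, uniformly on Ω. Fix η so that this error and η are both less than $\varepsilon/2$.

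**Step 4: Onsager form.** Take a smooth cutoff $0\le\chi\le1$, compactly supported in $O$ and equal to 1 near $R$. Modify $u$ away from $\operatorname{supp}\chi$ so that it has compact support. For large $A$, the potential $V=|z|^2-Au$ satisfies $f\cdot\nabla V<0$ on $\operatorname{supp}\chi$. For $\lambda>0$, define

$$
M=\chi\,\frac{ff^{T}}{|f\cdot\nabla V|}+\lambda I,\qquad \sigma=\chi\sigma_0 .
$$

These coefficients satisfy (a), and $-M\nabla V=\chi f-\lambda\nabla V$. By Gronwall's inequality, (b) holds for small λ.

The coefficients are globally Lipschitz, so $Q(z)$ is continuous in $z$. A small uniform change of $\hat\phi$ therefore changes both $\nu_x$ and $Q(\phi(x))$ by uniformly small amounts. This proves the last assertion. ∎

### Polymer dynamics analysis

We verify the assumptions for the continuous-time bead–rod model of [1]. It has $N$ beads $\mathbf r_1,\dots,\mathbf r_N\in\mathbb R^3$ joined by rigid rods of unit length, with no hydrodynamic interactions. The flow is linear, so the internal motion decouples from the centre of mass. The centred configurations form a submanifold $\mathcal X\cong(S^2)^{N-1}$ of $\mathbb R^{3N}$.

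The constraints project the isotropic bead noise onto the tangent spaces of $\mathcal X$. In suitable time units, the second-order part of the generator is therefore $\frac12\Delta$ for the induced metric. The flow, the bounded excluded-volume forces and any metric correction contribute a bounded drift. Thus Assumption 1 holds with the extension

$$
h=\max_i r_{i,x}-\min_i r_{i,x}.
$$

Near the straight chain along the $x$-axis, use the transverse bead positions $u_i\in\mathbb R^2$, with $\sum_iu_i=0$, as coordinates. The metric at $u=0$ is Euclidean, and

$$
h=\sum_{i=1}^{N-1}\sqrt{1-|u_{i+1}-u_i|^2}=N-1-\frac12\sum_{i=1}^{N-1}|u_{i+1}-u_i|^2+O(|u|^4).
$$

The straight chain is therefore a critical point near which $h$ is smooth. In each transverse direction, the Hessian is minus the Laplacian of the path graph, restricted to vectors of mean zero. Its eigenvalues are

$$
-4\sin^2\frac{p\pi}{2N},\qquad p=1,\dots,N-1.
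$$

They are distinct and non-zero, so Assumption 2 holds with $r=N-1$ when $N\ge7$. Theorems 1–3 now give the following.

**Corollary.** *Consider the extension of a bead–rod chain with $N\ge7$ beads, at any flow strength and any positive temperature.*

*(a) The minimal number of exact $C^\alpha$ closure coordinates equals $k(\alpha)$ whenever $k(\alpha)\le N-2$.*

*(b) Every exact Lipschitz closure has at least $N-2$ coordinates.*

*(c) The least $k$ for which smooth encoders and equations of the form (1) give ε-accurate models for every ε > 0 is three.*

Taking $N=300$ gives the table in Results.
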